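# Optimal efficiency of Gaussian data augmentation for categorical data

Claude

*Autonomous unpublished manuscript*

**Abstract.** Kamatani showed that the data augmentation procedure for the cumulative probit model and its parameter-expanded version are both locally degenerate when there are more than three categories. We ask how much can be gained by changing the latent representation. We allow a Gaussian latent vector of any dimension $k$, any measurable rule assigning it to one of $c$ categories, and any working parameter. These choices must not depend on the data or the sample size, and each iteration must impute the whole latent sample and keep it up to an affine map. Performance is measured by the stationary integrated autocorrelation time in the large sample limit. For the multinomial model without covariates we determine its infimum over two-block Gibbs procedures. For equally likely categories the infimum is asymptotic, as $c\to\infty$, to $4c/\{k_c(k_c+3)\}$, where $k_c=k(1-c^{-2/k})$. Thus degeneracy can be removed even with $k=1$, but no dimension brings the time below the order $c/\log^2c$. A lower bound of this order also holds for cumulative probit regression with bounded cutpoints and linear predictors. It is attained when, in addition, the cutpoints are evenly spread and the covariate takes finitely many values.

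**Mathematics Subject Classification.** 65C40, 62E20, 94A34.

**Keywords and phrases.** Markov chain Monte Carlo, parameter expansion, cumulative probit model, quantization.

## 1. Introduction

This paper studies the best performance available to Markov chain Monte Carlo procedures that explain categorical data by latent Gaussian variables. The prototype is the data augmentation (DA) procedure of Albert and Chib [1]. Its usual refinements are parameter expansion (PX-DA) and marginal augmentation [9, 14, 15, 16].

Existing theory mostly concerns a given representation. When the complete-data model is regular, the large sample rate of DA is the fraction of missing information [12, 16, 18]. Non-asymptotic upper bounds for probit samplers are given in [2, 17], and slow mixing caused by rare categories is studied in [11]. For a given augmentation and a given group, Hobert and Marchev [8] identify the best expansion. These results do not bound the performance of all representations at once.

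Our starting point is Kamatani's analysis [13] of the cumulative probit model. He proved that DA is locally degenerate for $c>2$ categories, and that PX-DA is locally degenerate for $c>3$. In both cases, some function of the parameter moves by $o(n^{-1/2})$ per iteration, where $n$ is the sample size. The reason is that the complete data estimate this function faster than at the usual rate.

A simple example suggests that the representation matters. Omit the covariates, and cut the real line into $c$ intervals, one for each category. Once the latent sample has been imputed, the cutpoints are almost fixed relative to it. Only its location and scale can change, so two of the $c-1$ directions of the parameter move. Now arrange the categories in a fresh random order at each iteration. There are still two moving directions, but they change from one iteration to the next. One may hope for a relaxation time near $c/2$, independent of $n$, and for further gains from more latent dimensions.

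We determine how far this can go. For the multinomial model, Theorem 3.1 gives a variational formula for the smallest limiting integrated autocorrelation time of a two-block Gibbs procedure in the class of Definition 2.2. At the uniform distribution its value, as $c\to\infty$, is as follows, with $k_c=k(1-c^{-2/k})$. No other distribution is asymptotically better.

| Latent law | Any $k$ | $k=1$ | $k/\log c\to\infty$ |
|---|---|---|---|
| fixed | locally degenerate | locally degenerate | locally degenerate |
| free mean | $2c/k_c$ | $2c$ | $c/\log c$ |
| free mean and covariance | $4c/\{k_c(k_c+3)\}$ | $c$ | $c/\log^2c$ |

Other updates in the class, including non-reversible ones, gain asymptotically at most a factor of two. Theorem 3.2 gives corresponding bounds, without sharp constants, for cumulative probit regression. Throughout, $n\to\infty$ first.

The lower bounds assume only measurability of the partition and of the working parameter. The complete-data model may be non-regular, so the classical rate formula is unavailable. We follow the principle of Proposition 2.6 of [13] and construct a good complete-data estimator, here by Hermite control variates. This leads to a problem about the Fisher information in a quantized Gaussian vector. Barnes, Han and Özgür [3] proved upper bounds of orders $\log c$ and $\log^2c$ for that information, for sub-Gaussian and sub-exponential scores respectively. We need the sharp constant, uniformly in $k$, and its attainment by cells of equal probability.

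Section 2 gives general lower and upper bounds. Section 3 applies them to the two models, and Section 4 discusses their scope. The quantization problem is solved in Appendix A.

We write $\varphi$ and $\Phi$ for the standard normal density and distribution function, and $\preceq$ for the order of symmetric matrices. Matrices carry the Frobenius norm. We set $1/0=\infty$.

## 2. Efficiency of Gaussian latent procedures

### 2.1. Definitions

Let $\mathcal D_n=(x^i,y^i)_{i\le n}$ be i.i.d. given $\theta\in\Theta$, where $\Theta$ is open in a $d$-dimensional Euclidean space. The law of $x\in\mathbb R^p$ is free of $\theta$, has compact support $\mathcal X$, and has a nonsingular second moment matrix. The probabilities $p_\theta(j|x)$, $1\le j\le c$, are positive. They and their first derivatives in $\theta$ are continuous in $(\theta,x)$.

Write $u_\theta(x,y)$ for the score, $J_\theta(x)=E[u_\theta u_\theta^\top|x]$ and $J_\theta=E[J_\theta(x)]$. We assume that $V_\theta=J_\theta^{-1}$ exists and that the prior $\pi$ has a positive continuous density. We also assume that some estimator $\hat\theta$ satisfies, under each $\theta$,

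$$
\sqrt n(\hat\theta-\theta)=\frac1{\sqrt n}\sum_{i=1}^nV_\theta u_\theta(x^i,y^i)+o_P(1),\qquad
\big\|P(\mathrm d\theta'|\mathcal D_n)-N(\hat\theta,V_\theta/n)\big\|_{\rm TV}=o_P(1).\tag{2.1}
$$

These standard conditions hold for both models of Section 3; see [19, Chs. 5 and 10].

As in [13], under $\mathbb P_n$ the data are drawn from the prior predictive law, and the chain $(\theta_m)$ is stationary for the posterior. Put $h_m=\sqrt n(\theta_m-\hat\theta)$ and

$$
I_M^n(f)=\frac1M\sum_{m=0}^{M-1}f(h_m),\qquad I^n(f)=\mathbb E_n[f(h_0)|\mathcal D_n].
$$

The procedure is *locally consistent* if $I^n_{M_n}(f)-I^n(f)=o_{\mathbb P_n}(1)$ for all bounded continuous $f$ and all $M_n\to\infty$. It is *locally degenerate* if $h_1-h_0=o_{\mathbb P_n}(1)$; see Proposition 2.4 of [13].

**Definition 2.1** (Inefficiency). For an open ball $U$ with closure in $\Theta$, let $\sigma_U^2(f)=\int_U\operatorname{Var}_{N(0,V_\theta)}(f)\,\pi(\mathrm d\theta)$ and

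$$
\tau(U)=\sup_f\frac1{\sigma_U^2(f)}\limsup_{M\to\infty}\limsup_{n\to\infty}M\,\mathbb E_n\big[(I_M^n(f)-I^n(f))^2;\ \hat\theta\in U\big].
$$

The supremum is over nonconstant bounded continuous $f$. The *inefficiency* $\tau(\theta)$ is the lower limit of $\tau(U)$ as a ball centred at $\theta$ shrinks.

Thus $\tau$ is the number of iterations that is worth one independent draw. If $\tau(\theta)<\infty$ for every $\theta$, the procedure is locally consistent. To see this, cut a long run into blocks of a fixed length and use stationarity.

A *representation* of dimension $k$ consists of a random element $\eta\sim\nu$ of a standard Borel space, a parameter $\theta(\eta)$ with law $\pi$, and a jointly measurable map $G_\eta(x,w)\in\{1,\dots,c\}$ such that

$$
P(G_\eta(x,w)=j)=p_{\theta(\eta)}(j|x)\qquad\text{for } w\sim N(0,I_k).
$$

It does not depend on $n$. It generates the data as $y^i=G_\eta(x^i,w^i)$, with independent standard normal $w^i$. Whatever $\eta$ contains besides $\theta$ is a working parameter.

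Consider the maps $(w^i)_i\mapsto(Aw^i+Bx^i)_i$. Let $\mathcal G_2$ be the group of these maps with $A$ invertible, $\mathcal G_1$ the subgroup with $A=I$, and $\mathcal G_0$ the trivial group.

**Definition 2.2** (Gaussian latent procedure). Let $(s_m)$ be a stationary Markov chain given $\mathcal D_n$, with $\theta_m$ a function of $s_m$. It is a *Gaussian latent procedure of type $(k,q)$* if there are a representation of dimension $k$ and a variable $W$ such that:

- (a) $(\mathcal D_n,\theta_0,W)$ has the law of $(\mathcal D_n,\theta(\eta),\text{the }\mathcal G_q\text{-orbit of }(w^i)_i)$;
- (b) $(\mathcal D_n,s_0,W)$ and $(\mathcal D_n,s_1,W)$ have the same law.

It is *exact* if $s_0$ and $s_1$ are conditionally i.i.d. given a $\sigma$-field $\mathcal W\supset\sigma(\mathcal D_n,W)$.

Typically one draws latent variables $z^i=A_\eta w^i+B_\eta x^i$ from their conditional law. One then applies a kernel that preserves the joint posterior and moves $(z^i)_i$ only within its orbit. Exact procedures are two-block Gibbs samplers.

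In the numbering of [13], procedure (1.3) has type $(1,0)$, procedures (1.5) and (3.2) have type $(1,1)$, and the PX-DA procedure has type $(1,2)$. Multinomial probit samplers with marginal augmentation [9] belong to the class when each utility vector is drawn jointly.

### 2.2. A lower bound

Let $\mathcal S_0=\{0\}$. Let $\mathcal S_1$ be the span of the functions $x_aw_b$, and let $\mathcal S_2$ be the span of these and the functions $w_aw_b-\delta_{ab}$. With $\theta=\theta(\eta)$, put

$$
\psi_\eta(x,w)=V_\theta u_\theta(x,G_\eta(x,w)).
$$

Let $C(\eta)$ be the covariance matrix of the coordinatewise $L^2$-projection of $\psi_\eta$ on $\mathcal S_q$. Then $C(\eta)\preceq V_\theta$. Our first result shows that the rest of $V_\theta$ can be removed by an estimator that knows only the data and the orbit.

**Proposition 2.3.** *For each $L\ge2$ there is a function $\tilde\theta_L$ of $\mathcal D_n$ and the $\mathcal G_q$-orbit such that, for every $\eta$,*

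$$
\sqrt n(\tilde\theta_L-\theta(\eta))\Rightarrow N(0,C_L(\eta)).
$$

*Moreover $C_L(\eta)\preceq V_{\theta(\eta)}$, and $C_L(\eta)\to C(\eta)$ as $L\to\infty$.*

*Proof.* Define $\hat w^i$ as follows. For $q=0$ it is $w^i$. For $q=1$ it is the residual of the least squares regression of $w$ on $x$. For $q=2$ it is this residual multiplied by $\hat\Sigma^{-1/2}$, where $\hat\Sigma$ is the sample second moment matrix of the residuals. An element of $\mathcal G_q$ changes the $\hat w^i$ at most by a common orthogonal map.

Let $\mathcal R_L$ be the space of polynomials $r(x,w)$ of degree at most $L$ that are orthogonal to $\mathcal S_q$ and satisfy $E[r|x]=0$. Choose an orthonormal basis $(r_l)$, and set

$$
\tilde\theta_L=\hat\theta-\sum_l\Big(\frac1n\sum_iV_{\hat\theta}u_{\hat\theta}(x^i,y^i)\,r_l(x^i,\hat w^i)\Big)\Big(\frac1n\sum_ir_l(x^i,\hat w^i)\Big).
$$

On the negligible event where this is undefined, set $\tilde\theta_L=\hat\theta$. The space $\mathcal R_L$ is invariant under orthogonal maps of $w$. Hence so is the kernel $\sum_lr_l(x,w)r_l(x',w')$ when the same map acts on $w$ and $w'$. Therefore $\tilde\theta_L$ is constant on orbits.

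Fix $\eta$. We have $\hat w^i=w^i+M_nw^i+N_nx^i$ with matrices of order $O_P(n^{-1/2})$. Here $M_n=0$ unless $q=2$, and $N_n=0$ if $q=0$. For $r\in\mathcal R_L$, Gaussian integration by parts gives

$$
E[x_a\partial_{w_b}r]=E[x_aw_br]=0\quad(q\ge1),\qquad
E[w_a\partial_{w_b}r]=E[(w_aw_b-\delta_{ab})r]=0\quad(q=2).
$$

By Taylor's formula,

$$
n^{-1/2}\sum_ir_l(x^i,\hat w^i)=n^{-1/2}\sum_ir_l(x^i,w^i)+o_P(1).
$$

The first factor in the definition of $\tilde\theta_L$ tends in probability to $E[\psi_\eta r_l]$. By (2.1), $\tilde\theta_L$ is thus asymptotically linear, and its influence function is $\psi_\eta$ minus its projection on $\mathcal R_L$. This gives the normal limit and the bound on $C_L$.

Finally, $E[\psi_\eta|x]=0$, and polynomials are dense in $L^2$. Hence this influence function converges to the projection of $\psi_\eta$ on $\mathcal S_q$. □

Put $\bar C(\theta)=E[C(\eta)|\theta(\eta)=\theta]$. Let $\lambda(\theta)$ be the largest $\lambda$ such that $\bar C(\theta)\succeq\lambda V_\theta$.

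**Proposition 2.4.** *For a Gaussian latent procedure and almost every $\theta$,*

$$
\tau(\theta)\ge\frac2{\omega\lambda(\theta)}-1,
$$

*where $\omega=1$ if the procedure is exact and $\omega=2$ otherwise. Every procedure with $q=0$ is locally degenerate.*

*Proof.* Fix a ball $U$ and a vector $v\neq0$. Let $f(h)$ be $v^\top h$ truncated to $[-R,R]$. We work in the $L^2$ space of functions of $(\mathcal D_n,s_0)$, with Markov operator $P$. Put

$$
F=1_U(\hat\theta)\{f(h_0)-I^n(f)\}.
$$

Define $\tilde F$ by replacing $h_0$ with $\sqrt n(\tilde\theta_L-\hat\theta)$, and let $e_n=\mathbb E_n(F-\tilde F)^2$. By (2.1), (a) and Proposition 2.3,

$$
\|F\|^2\to\sigma^2:=\sigma_U^2(f),\qquad
\limsup_ne_n\le e:=\int_{\theta(\eta)\in U}v^\top C_L(\eta)v\,\nu(\mathrm d\eta).
$$

We claim that, for every $g\in L^2$,

$$
\langle F,(I-P)g\rangle^2\le\omega e_n\langle g,(I-P)g\rangle.\tag{2.2}
$$

Write $g_m=g(\mathcal D_n,s_m)$. By (b), the inner product on the left equals $\mathbb E_n[(F-\tilde F)(g_0-g_1)]$. Since $\mathbb E_n(g_0-g_1)^2=2\langle g,(I-P)g\rangle$, the Cauchy–Schwarz inequality gives (2.2) with $\omega=2$. For an exact procedure the inner product equals $\mathbb E_n\operatorname{Cov}(F,g_0|\mathcal W)$, and $\mathbb E_n\operatorname{Var}(F|\mathcal W)\le e_n$. This gives $\omega=1$.

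We now use a standard resolvent argument. For $0<r<1$, take $g=(I-rP)^{-1}F$ and $a_n(r)=\langle F,g\rangle$. Then $a_n(r)=(1-r)\|g\|^2+r\langle g,(I-P)g\rangle$, so (2.2) yields

$$
\|F\|^2=(1-r)a_n(r)+r\langle F,(I-P)g\rangle\le(1-r)a_n(r)+\sqrt{\omega e_na_n(r)}.
$$

Pass to a subsequence along which $\langle F,P^mF\rangle\to\rho_m$ for every $m$. The limit $a(r)=\sum_{m\ge0}r^m\rho_m$ satisfies $\liminf_{r\uparrow1}a(r)\ge\sigma^4/(\omega e)$.

Along this subsequence, $M$ times the mean squared error in Definition 2.1 tends to $b_M=\sum_{|m|<M}(1-|m|/M)\rho_{|m|}$. We have

$$
2a(r)-\sigma^2=(1-r)^2\sum_{M\ge1}Mr^{M-1}b_M,
$$

and the weights on the right sum to one. Hence $\limsup_Mb_M\ge2\sigma^4/(\omega e)-\sigma^2$. Letting $L\to\infty$ and then $R\to\infty$ gives

$$
\tau(U)\ge\frac2\omega\,\frac{\int_Uv^\top V_\theta v\,\pi(\mathrm d\theta)}{\int_Uv^\top\bar C(\theta)v\,\pi(\mathrm d\theta)}-1.
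$$

The first assertion follows at every Lebesgue point of $\bar C$.

If $q=0$, then $C=0$. By (b), $\theta_0-\tilde\theta_L$ and $\theta_1-\tilde\theta_L$ have the same law. Therefore

$$
\limsup_n\mathbb E_n\min(1,|h_1-h_0|)\le2\int\min\big(1,\sqrt{\operatorname{tr}C_L}\big)\,\mathrm d\nu,
$$

and the right side tends to zero as $L\to\infty$. □

### 2.3. An upper bound for DA procedures

Our constructions have the following form. Let $\eta=(\zeta,\xi)$. Given $\zeta$, the variable $\xi$ has a density on an open subset of a Euclidean space. The latent vector $z$ is independent of $x$ and has a nondegenerate Gaussian law $\mu_{\zeta,\xi}$, where $\xi\mapsto\mu_{\zeta,\xi}$ is a $C^1$ embedding. The response $y=G_\zeta(x,z)$ follows the model with parameter $\theta=\Psi_\zeta(\xi)$, where $\Psi_\zeta$ is $C^1$ and $\theta\sim\pi$. One iteration is

$$
\begin{cases}
\textbf{simulate }(\zeta,\xi)\,|\,\theta,\\
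\textbf{simulate }z^i\,|\,x^i,y^i,\zeta,\xi\quad(i=1,\dots,n),\\
\textbf{simulate }\xi'\,|\,\zeta,z^1,\dots,z^n,\ \textbf{ and set }\theta'=\Psi_\zeta(\xi').
\end{cases}\tag{2.3}
$$

Let $K(\eta)$ be the Fisher information of $z$ about $\xi$. Put $C^*(\eta)=\dot\Psi K^{-1}\dot\Psi^\top$, where $\dot\Psi=\partial_\xi\Psi_\zeta$. Let $\lambda^*(\theta)$ be the largest $\lambda$ with $E[C^*|\theta]\succeq\lambda V_\theta$.

The next result extends the autoregressive approximation of [12, 18] to a random working parameter.

**Proposition 2.5.** *Suppose that the conditional law of $C^*$ given $\theta$ is weakly continuous in $\theta$. Then (2.3) satisfies $\tau(\theta)\le2/\lambda^*(\theta)-1$ for every $\theta$.*

*Proof.* Let $v(z)$ be the score for $\xi$. Given $(\eta,\mathcal D_n,(z^i)_i)$, the law of $\sqrt n(\xi'-\xi)$ is within $o_{\mathbb P_n}(1)$ in total variation of

$$
N\Big(K^{-1}n^{-1/2}\sum_iv(z^i),\ K^{-1}\Big).
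$$

For fixed $\zeta$ and a continuous, compactly supported density of $\xi$, this is the Bernstein–von Mises theorem [19, Thm. 10.1]. A general density can be approximated by such densities. Indeed, changing the prior by $\epsilon$ in total variation changes the joint law of $(\xi,(z^i)_i,\xi')$ by at most $3\epsilon$, for all $n$. We then integrate over $\zeta$.

Put $Z=\dot\Psi K^{-1}v(z)$, whose covariance is $C^*$. Differentiating the response probabilities gives $E[v|x,y]=\dot\Psi^\top u_\theta$. Hence $E[Z|x,y]=C^*u_\theta$. It follows that $C^*J_\theta C^*\preceq C^*$, and so $C^*\preceq V_\theta$. By (2.1),

$$
n^{-1/2}\sum_iE[Z^i|x^i,y^i]=-C^*J_\theta h_0+o_{\mathbb P_n}(1).
$$

Given $(\eta,\mathcal D_n)$, the centred sum is asymptotically $N(0,C^*-C^*J_\theta C^*)$ by Lindeberg's theorem. By the delta method, the conditional law of $h_1$ is therefore weakly approximated, in probability, by

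$$
N\big((I-C^*J_\theta)h_0,\ 2C^*-C^*J_\theta C^*\big).\tag{2.4}
$$

Let $Q_\theta$ be the average of this kernel over $\eta$ given $\theta$. For bounded continuous $f(\theta,h)$, the function $Q_\theta f(\theta,\cdot)(h)$ is again bounded and continuous. Stationarity and induction on $m$ give

$$
\mathbb E_n[f(\theta_m,h_m)|\mathcal D_n,\theta_0]-Q_{\theta_0}^mf(\theta_0,\cdot)(h_0)\to0\quad\text{in }L^1.\tag{2.5}
$$

In the coordinates $J_\theta^{1/2}h$, the kernel (2.4) is $N(Rh,I-R^2)$, where $R=I-J_\theta^{1/2}C^*J_\theta^{1/2}$ and $0\preceq R\preceq I$. On the Hermite chaos of degree $j\ge1$ it acts as $R^{\otimes j}$ [10, Ch. 4], and

$$
0\preceq R^{\otimes j}\preceq R\otimes I^{\otimes(j-1)}.
$$

After averaging, $0\preceq Q_\theta\preceq(1-\lambda^*(\theta))I$ on the centred functions in $L^2(N(0,V_\theta))$.

By (2.5), the limiting autocovariance on $\{\hat\theta\in U\}$ at lag $m$ is at most $(1-\inf_U\lambda^*)^m\sigma_U^2(f)$. Summing gives $\tau(U)\le2/\inf_U\lambda^*-1$. Since $\lambda^*$ is continuous, the result follows. □

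## 3. Application

For $w\sim N(0,I_k)$, put $H_1(w)=w$ and $H_2(w)=\big(w,(ww^\top-I)/\sqrt2\big)$, the second component lying in the space of symmetric matrices. In an orthonormal basis, the coordinates of $H_q$ are orthonormal random variables. Define

$$
T_q(k,c)=\sup_{G:\mathbb R^k\to\{1,\dots,c\}}E\big|E[H_q(w)|G(w)]\big|^2,\qquad
N_1=k_c,\quad N_2=\frac{k_c(k_c+3)}2.
$$

Lemma A.1 shows that $T_q\sim N_q$ as $c\to\infty$, uniformly in $k$. The number $N_q$ is the dimension of the Gaussian family, with $k$ replaced by the effective dimension $k_c\le\min(k,2\log c)$.

### 3.1. Multinomial model

Let $x\equiv1$ and $p_\theta(j|x)=\theta_j$, with $\Theta$ the open probability simplex. Then $V_\theta=\operatorname{diag}(\theta)-\theta\theta^\top$, which is positive definite on vectors with sum zero. For a partition $A=(A_j)_{j\le c}$ of $\mathbb R^k$, the matrix of Section 2.2 is

$$
C(A)_{jl}=\big\langle E[H_q1_{A_j}],\,E[H_q1_{A_l}]\big\rangle.
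$$

Let $\Gamma(\theta)$ be the supremum of those $\lambda$ for which some finite convex combination of matrices $C(A)$ dominates $\lambda V_\theta$. Here every partition must have Gaussian masses $\theta_1,\dots,\theta_c$.

**Theorem 3.1.** *Consider the multinomial model, with $k\ge1$, $c\ge2$ and $q\in\{1,2\}$. The function $\Gamma$ is positive and continuous, and the following hold.*

1. *Every procedure of type $(k,q)$ satisfies $\tau\ge1/\Gamma-1$ almost everywhere. Every exact one satisfies $\tau\ge2/\Gamma-1$ almost everywhere.*
2. *For each $\epsilon\in(0,1)$ there is an exact, locally consistent procedure of type $(k,q)$ with $\tau\le2/\{(1-\epsilon)\Gamma\}-1$ everywhere.*
3. *As $c\to\infty$, uniformly in $k$,*

$$
\sup_\theta\Gamma(\theta)\sim\Gamma(1/c,\dots,1/c)\sim N_q/c.
$$

*Proof.* A partition with masses $\theta$ can be changed into one with masses $\theta'$ by relabelling a set of measure $O(|\theta-\theta'|)$. This changes $C(A)$ by $O(|\theta-\theta'|^{1/2})$, so $\Gamma$ is continuous.

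For a nonconstant $v\in\mathbb R^c$, cut the first coordinate into intervals arranged in increasing order of $v_j$. Then $\sum_jv_j1_{A_j}$ is a nonconstant monotone function of $w_1$, so $v^\top C(A)v>0$. Averaging over all $c!$ orders shows that $\Gamma>0$.

Assertion 1 follows from Proposition 2.4, because $\bar C(\theta)$ lies in the closed convex hull of the matrices $C(A)$.

For assertion 3, let $G$ be the label of the partition $A$. Then

$$
\operatorname{tr}\{\operatorname{diag}(\theta)^{-1}C(A)\}=E|E[H_q|G]|^2,\qquad
\operatorname{tr}\{\operatorname{diag}(\theta)^{-1}V_\theta\}=c-1.
$$

Thus $\Gamma(\theta)\le T_q/(c-1)$. If $\theta$ is uniform, average $C(A)$ over all permutations of the labels. The result is permutation invariant and annihilates constant vectors, so it is a multiple of $V_\theta$. The multiple is $E|E[H_q|G]|^2/(c-1)$. Lemma A.1 now gives assertion 3.

It remains to prove assertion 2. Let $\mu_\xi$ denote the Gaussian family with free mean and identity covariance if $q=1$, or with free mean and covariance if $q=2$. Let $\mu$ be its standard member.

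Fix $\theta^*$. Choose finitely many partitions $A^m$ with masses $\theta^*$, and weights $\gamma_m$ summing to one, such that

$$
\sum_m\gamma_mC(A^m)\succeq(1-\epsilon/2)\Gamma(\theta^*)V_{\theta^*}.
$$

For small $\delta>0$, choose sets $S^m$ with $\mu(S^m\cap A_j^m)=\delta\theta_j^*$ for all $j$. For thresholds $-\infty=a_0<a_1<\dots<a_c=\infty$, put

$$
A_j^m(a)=(A_j^m\setminus S^m)\cup\big(S^m\cap\{a_{j-1}<z_1\le a_j\}\big).
$$

Suppose that $\theta$ lies in a small neighbourhood $U^*$ of $\theta^*$, and $\xi$ in a small ball $\Xi^*$ around the standard parameter. Then all the numbers $\theta_j-\mu_\xi(A_j^m\setminus S^m)$ are positive, and their sum over $j$ is $\mu_\xi(S^m)$. Hence the equations

$$
\mu_\xi(A_j^m(a))=\theta_j\qquad(j=1,\dots,c)\tag{3.1}
$$

have a solution. Take the coordinatewise smallest one, which is measurable in $(\theta,\xi)$. For fixed $\xi$, the resulting partition is continuous in measure as a function of $\theta$.

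For this family, $C^*$ is the Gram matrix of the projections of the cell indicators on the scores of $\mu_\xi$. It is continuous in $\xi$ and in the partition, and it equals $C(A^m)$ at $(\mu,A^m)$. Choosing $\delta$, and then $U^*$ and $\Xi^*$, small enough gives

$$
\sum_m\gamma_mC^*\succeq(1-\epsilon)\Gamma(\theta)V_\theta\qquad(\theta\in U^*,\ \xi\in\Xi^*).\tag{3.2}
$$

Take a countable, locally finite, continuous partition of unity $(\chi_l)$ subordinate to these neighbourhoods. Given $\theta$, draw $l$ with probability $\chi_l(\theta)$. Using the construction attached to $l$, draw $m$ with probability $\gamma_m$, draw $\xi$ uniformly from $\Xi^*$, and solve (3.1). Put $\zeta=(l,m,a)$, and let $G_\zeta$ be the label of $A^m(a)$.

We must check that $\xi$ has a density given $\zeta$. Given $(l,m)$, the pair $(\theta,\xi)$ has a density. The map $(a,\xi)\mapsto(\theta,\xi)$ defined by (3.1) is locally Lipschitz between spaces of equal dimension, so it sends null sets to null sets. Therefore $(a,\xi)$ has a density too, which proves the claim.

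Procedure (2.3) is now exact and of type $(k,q)$. The conditional law of $C^*$ is weakly continuous in $\theta$. Proposition 2.5 and (3.2) complete the proof. □

For $k=1$, intervals of equal mass give $E|E[H_q|G]|^2\to q$ as $c\to\infty$. Thus the randomly ordered intervals of the introduction are asymptotically optimal at the uniform distribution.

### 3.2. Cumulative probit model

Let $\theta=(\alpha_2,\dots,\alpha_{c-1},\beta)$ and

$$
P_\theta(y\le j|x)=\Phi(\alpha_j+\beta^\top x),\qquad0=\alpha_1<\alpha_2<\dots<\alpha_{c-1}.
$$

As in [13], assume that $(1,x^\top)^\top$ has a nonsingular second moment matrix.

First suppose that $G_\eta$ depends on $\eta$ only through $\theta$. Then $\bar C$ has rank at most $\dim\mathcal S_q$. By Proposition 2.4, $\tau=\infty$ almost everywhere whenever $d>\dim\mathcal S_q$. For $k=1$ we have $d=p+c-2$, $\dim\mathcal S_1=p$ and $\dim\mathcal S_2=p+1$. This gives the thresholds $c>2$ and $c>3$ of [13], for every such measurable rule.

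The following theorem allows all dimensions and all working parameters.

**Theorem 3.2.** *Consider the cumulative probit model.*

1. *Let $1\le j_0<j_1\le c-1$ and $m=j_1-j_0-1\ge1$. Every procedure of type $(k,q)$ with $q\in\{1,2\}$ satisfies*

$$
\tau(\theta)\ge\frac{e^{-R^2/2}\,m}{T_q(k,c)}-1
$$

*for almost every $\theta$ such that $|\alpha_j+\beta^\top x|\le R$ for all $j_0\le j\le j_1$ and $x\in\mathcal X$. Moreover $T_q(k,c)\le(2+o(1))\log^2c$, uniformly in $k$.*

2. *Suppose that $\mathcal X$ is finite and each of its points has probability at least $b$. Put $p_*(\theta)=\min_{j,x}p_\theta(j|x)$. There is an exact, locally consistent procedure of type $(c|\mathcal X|+1,2)$ such that, for every $\theta$,*

$$
\tau(\theta)\le\frac{C_0}{b\,p_*(\theta)\log^2(1/p_*(\theta))},
$$

*where $C_0$ is an absolute constant.*

In particular, suppose that $\mathcal X$ is finite with $b$ fixed, that $\beta^\top x$ stays bounded, and that all gaps $\alpha_j-\alpha_{j-1}$, $2\le j\le c-1$, are of order $1/c$. Then the optimal inefficiency over all Gaussian latent procedures has exact order $c/\log^2c$ at almost every such $\theta$.

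*Proof.* For assertion 1, let $\mathcal E$ be the $m$-dimensional space of directions that move only the $\alpha_j$ with $j_0<j<j_1$. For $e\in\mathcal E$, write $e_j$ for its $\alpha_j$-component, with $e_{j_0}=e_{j_1}=0$. Put $\varphi_x(t)=\varphi(t+\beta^\top x)$. Then

$$
\begin{aligned}
e^\top J_\theta(x)e
&=\sum_{j=j_0+1}^{j_1}\frac{\{\varphi_x(\alpha_j)e_j-\varphi_x(\alpha_{j-1})e_{j-1}\}^2}{\int_{\alpha_{j-1}}^{\alpha_j}\varphi_x}\\
&=\min_g\int_{\alpha_{j_0}}^{\alpha_{j_1}}\frac{\{(\varphi_xg)'\}^2}{\varphi_x}
=\min_g\int_{\alpha_{j_0}}^{\alpha_{j_1}}(g'^2+g^2)\varphi_x,
\end{aligned}
$$

where the minimum is over absolutely continuous $g$ with $g(\alpha_j)=e_j$. The second equality is the Cauchy–Schwarz inequality on each interval, with its equality case. The third is integration by parts.

On the range of integration, $\varphi(R)\le\varphi_x\le\varphi(0)$ for every $x$. Consequently

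$$
J_\theta(x)\preceq e^{R^2/2}J_\theta\quad\text{on }\mathcal E.\tag{3.3}
$$

Choose a $J_\theta$-orthonormal basis $e^1,\dots,e^m$ of $\mathcal E$. Put $v_a=J_\theta e^a$ and $g_a(x,y)=(e^a)^\top u_\theta(x,y)$. Then $v_a^\top V_\theta v_a=1$ and $v_a^\top\psi_\eta=g_a(x,G_\eta(x,w))$.

Every element of $\mathcal S_q$ is, for fixed $x$, a linear function of $H_q(w)$. By (3.3), the conditional Gram matrix of the $g_a$ given $x$ is at most $e^{R^2/2}I$. Bessel's inequality, applied to each coordinate of $E[H_q|x,y]$, therefore gives

$$
\sum_av_a^\top C(\eta)v_a\le E\sum_a\big|E[H_qg_a|x]\big|^2\le e^{R^2/2}E\big|E[H_q|x,y]\big|^2\le e^{R^2/2}T_q.
$$

Hence $\lambda(\theta)\le e^{R^2/2}T_q/m$, and Proposition 2.4 applies. The bound on $T_q$ follows from Lemma A.1.

For assertion 2, fix $\theta^*$. On a neighbourhood of $\theta^*$, the numbers

$$
r_{x,j}=p_\theta(j|x)-\tfrac12p_{\theta^*}(j|x)
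$$

satisfy $r_{x,j}\ge p_\theta(j|x)/3$ and $\sum_jr_{x,j}=1/2$. Define $\delta_{x,j}$ and $t_{x,j}>0$ by

$$
\delta_{x,j}=\frac{r_{x,j}}{1-\sum_{i<j}r_{x,i}}=2\Phi(-t_{x,j}).
$$

Then $p_*/3\le\delta_{x,j}\le1/2$.

The latent vector has independent coordinates $z_{x,j}\sim N(0,t_{x,j}^{-2})$, for $x\in\mathcal X$ and $j\le c$, and one further standard normal coordinate. For covariate $x$, let $y$ be the first $j$ with $|z_{x,j}|>1$. If there is none, use the further coordinate to draw $y$ from $p_{\theta^*}(\cdot|x)$. The response has the required law, and the rule does not depend on $\theta$.

Let a dot denote differentiation in a direction $e$. The Mills inequality gives $2\varphi(t)\ge t\delta$ when $\delta=2\Phi(-t)$. So the information $K$ of the latent vector about $\theta$ satisfies

$$
e^\top Ke=2\sum_{x,j}\Big(\frac{\dot t_{x,j}}{t_{x,j}}\Big)^2\le2\sum_{x,j}\frac{\dot\delta_{x,j}^2}{t_{x,j}^4\delta_{x,j}^2}.
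$$

The chain rule for Fisher information, applied to the first exceedance, gives

$$
\frac12\sum_j\frac{\dot\delta_{x,j}^2}{\delta_{x,j}}
\le\sum_j\Big(1-\sum_{i<j}r_{x,i}\Big)\frac{\dot\delta_{x,j}^2}{\delta_{x,j}(1-\delta_{x,j})}
=\sum_j\frac{\dot r_{x,j}^2}{r_{x,j}}\le3\,e^\top J_\theta(x)e.
$$

On $0<\delta\le1/2$, the quantities $\delta t^4$ and $\delta\log^2(1/\delta)$ are comparable within absolute constants. Hence

$$
K\preceq\frac{12\,J_\theta}{b\min_{x,j}\delta_{x,j}t_{x,j}^4}\preceq\frac{C_0\,J_\theta}{2b\,p_*\log^2(1/p_*)}.\tag{3.4}
$$

Also $K\succeq J_\theta$. After shrinking the neighbourhood, the latent family is therefore an embedding.

Take a countable, locally finite, continuous partition of unity $(\chi_l)$ subordinate to these neighbourhoods. In (2.3), let $\xi=\theta$, and let $\zeta=l$ with probability $\chi_l(\theta)$. The procedure is exact and of the stated type, and $C^*=K^{-1}$. Proposition 2.5 and (3.4) give the assertion. □

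## 4. Final remark

The degeneracy found in [13] can be removed by changing the Gaussian representation, at least without covariates or with a finite design. A loss of order $c/\log^2c$ remains in the settings above, however many latent dimensions and working parameters are used. Our constructions show that the bounds are attained. We make no claim about their cost per iteration.

Two restrictions indicate directions for further work.

1. The bounds concern stationary chains, with a fixed representation and $n\to\infty$ before $c\to\infty$. They do not cover representations tuned to the data or to $n$. Nor do they cover procedures that impute only part of the latent vector, or that integrate it out in some update, as Cowles [5] does.
2. For a continuous covariate, the lower bound of Theorem 3.2 holds, but we have no matching construction. We leave open whether a procedure in our class can be locally consistent for that model when $c$ is large.

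## Appendix A. Quantization of the Gaussian scores

**Lemma A.1.** *Let $q\in\{1,2\}$. As $c\to\infty$, uniformly in $k\ge1$, we have $T_q(k,c)\sim N_q$. The same holds if the supremum is restricted to maps whose $c$ values are equally likely.*

*Proof.* Put $\ell=\log c$. Note that $k_c$ increases with $k$ and is at most $2\ell$.

*Upper bound for $q=1$.* This is the Gaussian rate–distortion bound [4, Ch. 10]. The mutual information of $w$ and $G$ is at most $\ell$, and the Gaussian law maximizes entropy for a given second moment. Hence

$$
\ell\ge\frac k2\log\frac{k}{E|w-E[w|G]|^2},
$$

which gives $T_1\le k_c$.

*Upper bound for $q=2$.* Fix $\epsilon>0$. If $k\le\epsilon\ell$, then $k_c\ge(1-e^{-2/\epsilon})k$, and so

$$
T_2\le k(k+3)/2\le(1-e^{-2/\epsilon})^{-2}N_2.
$$

It therefore suffices to prove, for $k>\epsilon\ell$, that

$$
\Lambda:=E\big|E[ww^\top-I|G]\big|^2\le(1+o(1))k_c^2.\tag{A.1}
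$$

Let $B_j$ be a symmetric matrix of norm one in the direction of $E[ww^\top-I|G=j]$. By the Cauchy–Schwarz inequality,

$$
\sqrt\Lambda\le\big\|\max_j(w^\top B_jw-\operatorname{tr}B_j)_+\big\|_2.
$$

Fix $\delta\in(0,1)$. Write $B_j=B_j'+B_j''$, where $B_j'$ is the spectral part with eigenvalues greater than $\delta$. Below, $Y$ denotes a standard exponential variable.

For $0<s<1/(2\delta)$, the Gaussian moment generating function gives

$$
\log E\exp\{s(w^\top B_j''w-\operatorname{tr}B_j'')\}\le\frac{s^2}{1-2s\delta}.
$$

Take $s=1/(4\delta)$ and use a union bound. The maximum over $j$ of the positive parts of these forms is stochastically at most $4\delta\{\ell+1/(8\delta^2)+Y\}$. Its $L^2$ norm is at most $4\delta\ell+O_\delta(1)$.

The matrix $B_j'$ has rank at most $\delta^{-2}$, and its eigenvalues lie in $[0,1]$. Take a $\delta$-net of the unit sphere of its range, of size at most $K_\delta=(3/\delta)^{1/\delta^2}$. Let $\mathcal N$ be the union of these nets over $j$, and put $o=w/|w|$. Then

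$$
\max_j(w^\top B_j'w-\operatorname{tr}B_j')\le(1-\delta)^{-2}|w|^2\max_{u\in\mathcal N}(u^\top o)_+^2,
$$

with an empty maximum read as zero.

A spherical cap $\{u^\top o\ge s\}$ lies in a ball of radius $\sqrt{1-s^2}$. By monotonicity of surface area for convex bodies, its probability is at most $(1-s^2)^{(k-1)/2}$. The last maximum is thus stochastically at most

$$
1-\exp\Big(-\frac{2(\ell+\log K_\delta+Y)}{k-1}\Big)\le\frac{\ell+\log K_\delta+Y}{(k-1)\ell}\,k_c.
$$

Here we used $1-e^{-ab}\le a(1-e^{-b})$ for $a\ge1$, with $b=2\ell/k$.

Now $|w|$ is independent of $o$, and $E|w|^4=k(k+2)$. Combining the two parts gives

$$
\sqrt\Lambda\le(1+o(1))(1-\delta)^{-2}k_c+4\delta\ell+O_\delta(1).
$$

Since $k_c\ge\epsilon(1-e^{-2/\epsilon})\ell$, letting $c\to\infty$ and then $\delta\to0$ proves (A.1).

*Lower bound with equal masses.* We may assume $k\le\ell^2$. Otherwise we use only the first $\lfloor\ell^2\rfloor$ coordinates, which changes $k_c$ by a factor $1-o(1)$. Define $\rho$ by

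$$
-\frac k2\log(1-\rho)=\ell-\ell^{2/3}.
$$

By concavity, $(1-\ell^{-1/3})k_c\le k\rho\le k_c$.

We use the soft covering argument of information theory; see [6]. Let $X_1,\dots,X_c$ and $X_0$ be independent standard normal vectors. Call $\mathbf X=(X_1,\dots,X_c)$ the codebook. Let $\jmath$ be an independent uniform label, and put

$$
w'=\sqrt\rho\,X_\jmath+\sqrt{1-\rho}\,X_0.
$$

Let $L(X,\cdot)$ be the density of $N(\sqrt\rho X,(1-\rho)I)$ with respect to $N(0,I)$. Then

$$
\log L(X_\jmath,w')=\ell-\ell^{2/3}+\tfrac12(|w'|^2-|X_0|^2).
$$

The last term is a centred Gaussian polynomial of degree two, with variance $k\rho\le2\ell$. By hypercontractivity [10, Ch. 5], its $L^m$ norm is at most $(m-1)\sqrt{2\ell}$ for $m\ge2$. With $t=\ell-\ell^{2/3}/2$, the probability $\varepsilon_c=P(\log L(X_\jmath,w')>t)$ therefore decreases faster than every power of $\ell$.

Split $L$ into its parts on $\{L\le e^t\}$ and $\{L>e^t\}$. Bound the first part by its variance and the second by its mean. For a standard normal $w$ independent of $\mathbf X$, this gives

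$$
E\Big|\frac1c\sum_jL(X_j,w)-1\Big|\le\sqrt{e^t/c}+2\varepsilon_c=O(\ell^{-9}).
$$

Given $\mathbf X$, maximally couple $w'$ with a standard normal vector $w$. The label remains uniform given $\mathbf X$, and $P(w\ne w')=O(\ell^{-9})$. Both vectors are marginally standard normal, and $\|H_q(w)\|_4=O(k)$. Hölder's inequality yields

$$
\|H_q(w)-H_q(w')\|_2=O(\ell^2\ell^{-9/4})=o(1).
$$

On the other hand, $E[w'|\jmath,\mathbf X]=\sqrt\rho X_\jmath$ and $E[w'w'^\top-I|\jmath,\mathbf X]=\rho(X_\jmath X_\jmath^\top-I)$. Consequently

$$
E\big|E[H_q(w')|\jmath,\mathbf X]\big|^2=k\rho+1_{\{q=2\}}\rho^2\frac{k(k+1)}2=(1+o(1))N_q.
$$

For the last equality when $q=2$, note that $k_c+k_c^2(k+1)/(2k)$ differs from $N_2$ by the relative amount $c^{-2/k}/(k_c+3)$. This tends to zero uniformly in $k$.

Hence, for some fixed codebook, there is a joint law of a uniform label $\jmath$ and a standard normal $w$ with $E|E[H_q(w)|\jmath]|^2\ge(1-o(1))N_q$.

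Finally we remove the randomization of the label. The theorem of Dvoretzky, Wald and Wolfowitz [7] states the following. Given finitely many atomless finite signed measures $\mu_a$, and measurable functions $g_j\ge0$ with $\sum_{j\le c}g_j=1$, there is a partition with $\mu_a(A_j)=\int g_j\,\mathrm d\mu_a$ for all $a$ and $j$. Apply it with $g_j=P(\jmath=j|w)$, to the Gaussian measure and its products with the coordinates of $H_q$. The resulting partition has equal masses and the same value of $E|E[H_q|G]|^2$. □
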